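# ONE-SIDED BOUNDS FOR RIEMANN TYPE DERIVATIVES AND DIFFERENTIABILITY ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

A finite system of differences of order $n$ in $\mathbb R^d$ is called elliptic if its symbols have no common real zero other than the origin. For such a system, a measurable function is shown to have an approximate Taylor expansion of order $n$ at almost every point where the lower limits of all the difference quotients exceed $-\infty$. For every nonelliptic system this fails, even for a continuous function with bounded quotients. A Denjoy–Young–Saks theorem for all generalized Riemann derivatives of measurable functions follows. For $n\ge3$, and for the forward second difference, it gives an alternative at almost every point: either the function has an ordinary Taylor expansion of order $n$, or its lower and upper Riemann–Hadamard derivatives are $-\infty$ and $+\infty$ in every direction.

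**Keywords:** Riemann type derivatives, Peano derivatives, approximate differentiability, Denjoy–Young–Saks theorem, second order optimality conditions.

**AMS subject classification:** 26A24, 26B05, 49J52.

## 1 Introduction

An optimality condition is an inequality, so it controls a difference quotient from one side only. I. Ginchev and A. Guerraggio [9] base second order conditions for nonsmooth functions on the derivative

$$f''_-(x,u)=\liminf_{s\to+0,\;v\to u}\frac{f(x+2sv)-2f(x+sv)+f(x)}{s^2},$$

and they raise the question of its relation to other second order derivatives. Their Example 2 shows that $f''_-$ can be positive at a point where $f$ has no first derivative. We prove that for measurable $f$ on $\mathbb R^d$ such points form a null set. Indeed, at almost every $x$ the inequality $f''_-(x,u)>-\infty$ for a single direction $u$ forces a second order Taylor expansion. For convex $f$ this is Alexandrov's theorem. More generally, we determine all finite systems of differences, of any order and in any dimension, whose pointwise lower bounds force a measurable function to have approximate Taylor expansions almost everywhere.

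Section 2 contains the definitions and Section 3 three lemmas. Section 4 proves the main result, that ellipticity is sufficient (Theorem 1). Section 5 deduces the Denjoy relations for generalized Riemann derivatives (Theorem 2) and applies them to the conditions of [9]. Section 6 shows that ellipticity is necessary (Theorem 3) and gives examples.

For first order derivatives the passage from one-sided bounds to differentiability is the Denjoy–Young–Saks theorem. See S. Saks [16], and L. Zajíček [19] for Hadamard derivatives. At higher orders, the closest results known to us assume two-sided bounds. J. Marcinkiewicz and A. Zygmund [14] proved that boundedness of the $n$-th symmetric Riemann quotient of a measurable function at each point of a set implies Peano differentiability almost everywhere on the set. J. M. Ash [2] extended this to all generalized Riemann differences; see also H. Fejzić and C. E. Weil [8]. Related two-sided theorems are in E. M. Stein [17, Ch. VIII] for several variables, and in U. Menne [15] for distributions. The recent papers [6] and [7] concern two-sided information at a single point.

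One-sided statements for the symmetric differences of orders one and two on the line belong to the classical theory associated with A. Khintchine and Yu. Germeier, and we claim no novelty for them. For symmetric derivates see B. S. Thomson [18]. Order three is a real threshold. M. Laczkovich [11] proved that the $n$-th Peano derivative can equal $+\infty$ only on a null set when $n\le2$, whereas for each $n\ge3$ it can equal $+\infty$ almost everywhere, even for a $C^{n-1}$ function. By Theorem 2, no generalized Riemann derivative of a measurable function, of any order, equals $+\infty$ on a set of positive measure.

The classical two-sided proofs combine differences with coefficients of both signs, which destroys an inequality. If instead the inequalities hold uniformly on an open set and $f$ is locally integrable, then certain distributional derivatives of $f$ are measures, and the theory of A. P. Calderón and A. Zygmund applies [5], [1]. On a set without interior points neither route is available. We approximate $f$ on balls by smooth solutions of differential inequalities and glue these along a stopping scale. The resulting absorption argument is modelled on the Lipschitz truncation method of J. L. Lewis [12]. The use of ideals of measures in Lemma 1 is in the spirit of J. Boman and H. S. Shapiro [3]. Lemma 3 is standard Calderón–Zygmund theory (compare [4]).

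## 2 Finite differences and derivatives

Fix integers $d,n\ge1$. We write $|A|$ for Lebesgue measure, $B(x,r)$ for an open ball, $tB$ for the concentric ball with $t$ times the radius, and $w^-=\max(-w,0)$. Let $\mathcal P$ be the space of polynomials of degree less than $n$.

A *difference of order $n$* is an expression

$$\Delta f(x,h)=\sum_{b\in S}a(b)f(x+hb),\qquad h>0,$$

which vanishes for all $f\in\mathcal P$. Here $S\subset\mathbb R^d$ is finite and the coefficients are real. Its *symbol* is

$$\sigma(\xi)=\frac1{n!}\sum_{b\in S}a(b)(b\cdot\xi)^n .$$

With $L=\sigma(\partial)$ we have $h^{-n}\Delta\varphi\to L\varphi$ locally uniformly for $\varphi\in C^n$.

A system $\Delta_1,\dots,\Delta_J$ of differences of order $n$ is *elliptic* if $\sigma_1,\dots,\sigma_J$ have no common zero in $\mathbb R^d\setminus\{0\}$. Put

$$\underline D_jf(x)=\liminf_{h\to+0}h^{-n}\Delta_jf(x,h).$$

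Allowing zero coefficients and rescaling $h$, we assume that the differences share one set $S$, which contains $0$ and lies in the closed unit ball.

A polynomial $p$ of degree at most $n$ is an *approximate Taylor polynomial of order $n$* of $f$ at $x$ if $p(x)=f(x)$ and, for each $\varepsilon>0$, the set $\{y:|f(y)-p(y)|>\varepsilon|y-x|^n\}$ has density zero at $x$. If $f(y)-p(y)=o(|y-x|^n)$ in the ordinary sense, then $f$ is *$n$ times Peano differentiable* at $x$.

We use the following result of F.-C. Liu and W.-S. Tai [13].

**Theorem LT** *For a measurable function $f$ on a bounded measurable set $D\subset\mathbb R^d$ the following are equivalent:*

*(i) for almost every $x\in D$ there is $p\in\mathcal P$ with $p(x)=f(x)$ and $\operatorname{ap}\limsup_{y\to x}|f(y)-p(y)|/|y-x|^n<\infty$;*

*(ii) $f$ has an approximate Taylor polynomial of order $n$ at almost every point of $D$;*

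*(iii) for each $\varepsilon>0$ there is $\varphi\in C^n(\mathbb R^d)$ with $|\{x\in D:f(x)\ne\varphi(x)\}|<\varepsilon$.*

## 3 Estimates for elliptic systems

In Sections 3 and 4 an elliptic system is fixed. The constants $C$ depend only on this system.

**Lemma 1** *There is $\kappa\in L^1(\mathbb R^d)$ such that, with $\kappa_\theta=\theta^{-d}\kappa(\cdot/\theta)$,*

$$\|g-\kappa_\theta*g\|_1\le\frac C\theta\sum_j\int_0^\theta\|\Delta_jg(\cdot,h)\|_1\,dh\qquad(g\in L^1,\ \theta>0).$$

**Proof.** We work in the convolution algebra of finite complex measures on $\mathbb R^d$. For $v\in\mathbb R^d$, $b\in S$ and $t>0$ put

$$\pi_{v,t}=\frac1t\int_0^t\delta_{-hv}\,dh,\qquad \mu_{j,b,t}=\sum_{c\in S}a_j(c)\,\pi_{c-b,t}.$$

Then $\mu_{j,b,t}*g(x)=t^{-1}\int_0^t\Delta_jg(x-hb,h)\,dh$.

We claim that $L^1(\mathbb R^d)$ and the measures $\mu_{j,b,t}$ with $t\le1$ generate the whole algebra as an ideal. Otherwise a nonzero multiplicative functional $\chi$ annihilates all of them.

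For a subspace $V$, let $L^1(V)$ consist of the measures absolutely continuous with respect to Lebesgue measure on $V$, with $L^1(\{0\})=\mathbb C\delta_0$. Choose $V$ of largest dimension such that $\chi(\nu)=1$ for some $\nu\in L^1(V)$. Then $V\neq\mathbb R^d$.

If $v\notin V$, then $\nu*\pi_{v,t}\in L^1(V+\mathbb Rv)$, so $\chi(\pi_{v,t})=0$. If $v\in V$, then $\nu*\pi_{v,t}\to\nu$ in norm as $t\to0$, so $\chi(\pi_{v,t})\to1$. Letting $t\to0$ in $\chi(\mu_{j,b,t})=0$ gives

$$\sum_{c\in S\cap(b+V)}a_j(c)=0\qquad\text{for all } j \text{ and } b.$$

A nonzero $\xi\perp V$ is then a common zero of the symbols. This contradiction proves the claim.

Consequently $\delta_0=\kappa+\sum_l\nu_l*\mu_{j_l,b_l,t_l}$, a finite sum with $\kappa\in L^1$ and $t_l\le1$. Dilation by $\theta$ is an isometric automorphism of the algebra which sends $\mu_{j,b,t}$ to $\mu_{j,b,\theta t}$. Dilate the identity and convolve with $g$. $\square$

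**Lemma 2** *For each $\tau\in(0,1)$ there is $\delta\in(0,\tau)$ with the following property. Let $B$ be a ball of radius $r$, let $N>0$, and suppose that*

$$\int_B|g|\le N,\qquad \sum_j\iint_{h>0,\ x+hS\subset B}(\Delta_jg(x,h))^-\,dx\,dh\le\delta rN .$$

*Then:*

*(a) there is $v\in C^\infty(\frac12B)$ with $L_jv\ge0$ for all $j$ and $\int_{\frac12B}|g-v|\le\tau N$;*

*(b) $\int_Y|g|\le\tau N$ for every measurable $Y\subset\frac12B$ with $|Y|\le\delta r^d$.*

**Proof.** By scaling, let $B=B(0,1)$ and $N=1$. Suppose that $g_k$ are counterexamples with $\delta_k\to0$, extended by zero outside $B$. Choose $\zeta\in C_c^\infty(\frac78B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\frac34B$.

We have $\|\Delta_j(\zeta g_k)-\zeta\Delta_jg_k\|_1\le Ch$, and $\Delta_j(\zeta g_k)(\cdot,h)$ has integral zero. Hence

$$\|\Delta_j(\zeta g_k)(\cdot,h)\|_1\le Ch+2\int\zeta\,(\Delta_jg_k)^-dx .$$

For $\theta<1/8$, Lemma 1 now gives

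$$\|\zeta g_k-\kappa_\theta*(\zeta g_k)\|_1\le C\theta+C\delta_k/\theta .$$

For fixed $\theta$ the sequence $\kappa_\theta*(\zeta g_k)$ is relatively compact in $L^1$. So $(\zeta g_k)$ is totally bounded, and we may assume that it converges in $L^1$ to some $g$.

Then $\Delta_jg\ge0$ almost everywhere on $\frac58B\times(0,\frac18)$. Let $v$ be a mollification of $g$ by a nonnegative kernel of small support, with $\|g-v\|_1<\tau/2$. On $\frac12B$ we have $\Delta_jv\ge0$ for small $h$, so $L_jv\ge0$. Thus (a) holds for large $k$. So does (b), because a convergent sequence in $L^1$ is uniformly integrable. This is a contradiction. $\square$

Define the maximal function

$$Mg(x)=\sup_{r>0}\ r^{-n-d}\min_{p\in\mathcal P}\int_{B(x,r)}|g-p| .$$

**Lemma 3** *(a) If $B$ has radius $r$, $w\in C^\infty(2B)$, $|\alpha|<n$ and $0<\theta\le1$, then*

$$r^{|\alpha|-n}\int_B|\partial^\alpha w|\le C\theta\sum_j\int_{2B}|L_jw|+C\theta^{1-n}r^{-n}\int_{2B}|w| .$$

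*(b) If $g\in C_c^\infty(\mathbb R^d)$ and $\lambda>0$, then $\lambda\,|\{Mg>\lambda\}|\le C\sum_j\|L_jg\|_1$.*

**Proof.** The operator $\sum_jL_j^2$ is homogeneous and elliptic of order $2n$. It has a fundamental solution $\Phi=\Phi_0+q\log|x|$, where $\Phi_0$ is smooth off the origin and homogeneous of degree $2n-d$, and $q$ is zero or a homogeneous polynomial of that degree [10, Theorem 7.1.20]. For $d=1$ take a multiple of $|x|^{2n-1}$. The derivatives of $\Phi$ of order less than $2n$ are locally integrable. Those of order $2n-1$ are homogeneous of degree $1-d$.

(a) Let $r=1$. Take $\psi\in C_c^\infty(B(0,1))$ equal to $1$ near $0$, and put $K_j=L_j(\psi\Phi)$. Then $\delta_0=\sum_jL_jK_j+R$ with $R\in C_c^\infty(B(0,1))$. Therefore on $B$

$$w=\sum_j\theta^{n-d}K_j(\cdot/\theta)*L_jw+\theta^{-d}R(\cdot/\theta)*w .$$

Apply $\partial^\alpha$ to the kernels and use $\partial^\alpha K_j\in L^1$.

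(b) Let $M_1$ denote $M$ with $n=1$. Poincaré's inequality gives $Mg\le C\sum_{|\alpha|=n-1}M_1(\partial^\alpha g)$. Moreover $\partial^\alpha g=\sum_j(\partial^\alpha L_j\Phi)*L_jg$. So it suffices to show

$$\lambda|\{M_1(K*u)>\lambda\}|\le C\|u\|_1$$

for $K=\partial^\alpha L_j\Phi$ with $|\alpha|=n-1$ and $u\in C_c^\infty$.

Take the Calderón–Zygmund decomposition $u=u_0+\sum_Qu_Q$ at height $\lambda$. The Fourier transform of $\nabla K$ is a bounded function, homogeneous of degree zero. By the Poincaré and Hardy–Littlewood inequalities,

$$\|M_1(K*u_0)\|_2^2\le C\|u_0\|_2^2\le C\lambda\|u\|_1 .$$

Let the cube $Q$ have centre $z$ and side $\ell$. Since $\int u_Q=0$,

$$|\nabla^i(K*u_Q)(y)|\le C\ell\,\|u_Q\|_1|y-z|^{-d-i}\qquad(i=0,1;\ |y-z|\ge\sqrt d\,\ell).$$

Also $\int_{B(z,\sqrt d\ell)}|K*u_Q|\le C\ell\|u_Q\|_1$.

Let $|x-z|\ge2\sqrt d\,\ell$. For $r\le|x-z|/2$ we use the gradient bound on $B(x,r)$. For larger $r$ we use $\int_{B(x,r)}|K*u_Q|\le C\ell\|u_Q\|_1\log(2+r/\ell)$. Together these give

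$$M_1(K*u_Q)(x)\le C\|u_Q\|_1\,\ell^{1/2}|x-z|^{-d-1/2}.$$

The integral of this bound over such $x$ is at most $C\|u_Q\|_1$. The excluded balls have total measure at most $C\|u\|_1/\lambda$. Chebyshev's inequality finishes the proof. $\square$

## 4 Sufficient conditions, elliptic systems

**Theorem 1** *Let $\Delta_1,\dots,\Delta_J$ be an elliptic system of order $n$, let $f:\mathbb R^d\to\mathbb R$ be measurable, and let*

$$T=\{x:\ \underline D_jf(x)>-\infty\ \text{ for all } j\}.$$

*Then $T$ is covered, up to a null set, by countably many bounded measurable sets on each of which $f$ coincides with a function in $C^n(\mathbb R^d)$. At almost every $x\in T$ the function $f$ has an approximate Taylor polynomial $p$ of order $n$, and $\underline D_jf(x)\le L_jp<+\infty$ for all $j$.*

The proof rests on a local statement.

**Proposition 1** *There are $\varepsilon,\eta>0$, depending only on the system, with the following property. Let $f$ be a Borel function and $E\subset B(0,4)$ a Borel set such that $|B(0,4)\setminus E|<\eta$ and $|f|\le1$ on $E$. Suppose that*

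$$\Delta_jf(x,h)\ge-\varepsilon h^n$$

*for all $j$ and almost all $(x,h)$ with $h>0$ and $x+hS\subset E$. Then there is a Borel set $F\subset E\cap B(0,1)$ with $|F|\ge\frac12|B(0,1)|$, at almost every point of which $f$ has an approximate Taylor polynomial of order $n$.*

**Proof.** We use a small parameter $\tau$, fixed in Step 4. The number $\varepsilon\le\tau$ is chosen in terms of $\tau$, and $\eta$ in terms of $\varepsilon$. The constants $C$ depend on none of them.

*Step 1. Good subsets of balls.* We need subsets of $E$ which nearly fill every relevant line segment that they meet.

Let $\mathcal V$ consist of $\mathbb R^d$ and the subspaces spanned by subsets of $S-S$, including $\{0\}$. Write $\mathcal H^k$ for Lebesgue measure on a $k$-dimensional affine subspace. Put $Z_0=B(0,4)\setminus E$. For $1\le k\le d$, let $Z_k$ be the union of $Z_{k-1}$ and the set of all $z$ such that

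$$\mathcal H^k\big((z+V)\cap B(z,3R)\cap Z_{k-1}\big)>\varepsilon R^k$$

for some $R>0$ and some $k$-dimensional $V\in\mathcal V$. The maximal inequality on the translates of $V$ and Fubini's theorem give $|Z_k|\le C\varepsilon^{-1}|Z_{k-1}|$. Choose $\eta$ so that $|Z_d|\le\frac12|B(0,1)|$, and put

$$F=B(0,1)\setminus Z_d,\qquad Z=Z_{d-1}.$$

Call an affine subspace $W$ of dimension $k\ge1$ *clean for a ball $B$* if

$$\mathcal H^k(W\cap B'\cap Z_{k-1})\le\varepsilon R^k\quad\text{for every ball } B'\supset B,\ R \text{ being the radius of } B'.$$

Call a point clean if it is not in $Z_0$. If $z\in2B$ and $B'\supset B$, then $B'\subset B(z,3R)$. Hence, for $V\in\mathcal V$,

$$z\in2B,\quad z+V\text{ not clean for }B\quad\Longrightarrow\quad z\in Z_{\dim V}.\tag{1}$$

A ball is *admissible* if it lies in $B(0,4)$ and meets $F$. For an admissible ball $B$ of radius $r$ put

$$G(B)=\{y\in B:\ y+V\text{ is clean for }B\text{ for all }V\in\mathcal V\}.$$

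All these sets are Borel, since countably many balls suffice in the definitions. By (1), $\mathbb R^d$ is clean for $B$, and

$$|B\cap Z|\le\varepsilon r^d,\qquad B\setminus Z\subset G(B)\subset E,\qquad G(B)\subset G(B')\ \text{ if }B\subset B'.\tag{2}$$

We claim that for $y\in G(B)$ and $0\ne v\in S-S$,

$$|\{t\in\mathbb R:\ y+tv\in B\setminus G(B)\}|\le C\varepsilon r.\tag{3}$$

If $v\in V$, then $y+tv+V=y+V$ is clean. So let $v\notin V$ and $k=\dim V$. Let $\Theta$ be the set of $t$ for which $y+tv\in B$ and $y+tv+V$ is not clean. By (1), the points $y+tv+w$ with $t\in\Theta$, $w\in V$, $|w|<r$ belong to $2B\cap Z_k$. They form a subset of $y+V+\mathbb Rv$ of measure at least $C^{-1}|\Theta|r^k$. This affine subspace is clean for $B$, so that measure is at most $\varepsilon(2r)^{k+1}$. Summing over $V$ proves (3).

*Step 2. Local approximation.* For admissible $B$ of radius $r$ put

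$$\omega(B)=1+r^{-n-d}\min_{p\in\mathcal P}\int_{G(B)}|f-p|,$$

and let $p_B$ attain the minimum. For small $\varepsilon$, (2) and the equivalence of norms on $\mathcal P$ give

$$\sup_B|p|\le Cr^{-d}\int_{B\setminus Z}|p|\qquad(p\in\mathcal P).\tag{4}$$

As $|f|\le1$ on $E$, we have $\omega(B)\le Cr^{-n}$ and $\sup_B|p_B|\le C$.

Write $B\prec B'$ if both balls are admissible, $B\subset B'$, and the ratio of their radii is at most $100$. By (2) and (4), $B\prec B'$ implies

$$\omega(B)\le C\omega(B'),\qquad \sup_B|p_B-p_{B'}|\le Cr^n\omega(B').\tag{5}$$

Put $N=r^{n+d}\omega(B)$ and $g_B=(f-p_B)1_{G(B)}$, so that $\|g_B\|_1\le N$. Consider the pairs $(x,h)$ with $x+hS\subset B$. They satisfy $x\in B$ and $h\le Cr$.

If $x+hS\subset G(B)$, then $\Delta_jg_B=\Delta_jf\ge-\varepsilon h^n$ almost everywhere. For the remaining pairs,

$$|\Delta_jg_B(x,h)|\le C\sum_{b\ne c}|g_B(x+hb)|\;1_{B\setminus G(B)}(x+hc).$$

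Substituting $y=x+hb$ and using (3), we obtain

$$\sum_j\iint_{h>0,\ x+hS\subset B}(\Delta_jg_B)^-\le C\varepsilon r^{n+d+1}+C\varepsilon r\|g_B\|_1\le C\varepsilon rN .$$

Choose $\varepsilon$ so small that $\varepsilon$ and $C\varepsilon$ do not exceed the number $\delta$ of Lemma 2. Add $p_B$ to the function supplied by that lemma, and use part (b) with $Y=\frac12B\cap Z$. We get $v_B\in C^\infty(\frac12B)$ such that

$$L_jv_B\ge0,\qquad \int_{\frac12B\cap G(B)}|f-v_B|\le\tau N,\qquad\int_{\frac12B\cap Z}|v_B-p_B|\le2\tau N.\tag{6}$$

Also $\int_{\frac12B}|v_B-p_B|\le2N$. Testing the nonnegative function $L_jv_B=L_j(v_B-p_B)$ against a cutoff therefore gives

$$\int_{\frac14B}|L_jv_B|\le Cr^d\omega(B).\tag{7}$$

Finally,

$$\int_{\frac12B\cap\frac12B'}|v_B-v_{B'}|\le C\tau r^{n+d}\omega(B')\qquad\text{if }B\prec B'.\tag{8}$$

To see this, compare both functions with $f$ outside $Z$, using (6). On $Z$ compare them with $p_B$ and $p_{B'}$, using (5), (6) and $|B\cap Z|\le\tau r^d$.

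*Step 3. Gluing.* Fix $0<s<1/10$. No constant will depend on $s$. Let $U_t$ be the union of the admissible balls with radius at least $s$ and $\omega(B)>t$. Put

$$I(\lambda)=\int_0^\lambda|U_t|\,dt .$$

Fix $\lambda\ge\lambda_0$, and call an admissible ball *heavy* if its radius is at least $s$ and $\omega(B)>\lambda$. Since $\omega(B)\le Cr^{-n}$, we can choose $\lambda_0\ge2$, depending only on the system, so that heavy balls have radius at most $1/60$.

Define the positive $1$-Lipschitz function

$$\rho(x)=\max\Big\{s,\ \operatorname{dist}(x,F),\ \sup_{B(y,r)\text{ heavy}}(2r-|x-y|)\Big\}.$$

If $\rho(x)\le1/4$, the ball $\widehat B_x=B(x,10\rho(x))$ is admissible. It is not heavy, by the definition of $\rho$. Hence

$$\omega(\widehat B_x)\le\beta(x)\le\lambda,\qquad\text{where }\ \beta=\int_0^\lambda1_{U_t}\,dt,\quad\int\beta=I(\lambda).\tag{9}$$

Take a Whitney family $Q_k=B(x_k,r_k)$ with $r_k=\rho(x_k)/10$, for which the balls $\frac15Q_k$ form a maximal disjoint collection. The balls $\frac12Q_k$ cover $\mathbb R^d$, and each $Q_k$ meets at most $C$ others. On $Q_k$ we have $0.9\rho(x_k)\le\rho\le1.1\rho(x_k)$. Let $\phi_k\in C_c^\infty(Q_k)$ be a nonnegative partition of unity with $|\partial^\alpha\phi_k|\le Cr_k^{-|\alpha|}$ for $|\alpha|\le n$.

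Call $Q_k$ *inner* if $\rho(x_k)\le1/10$. There are finitely many inner balls. For each of them $B_k=20Q_k$ is admissible, and we put $v_k=v_{B_k}$. Define

$$g=\sum_{Q_k\text{ inner}}\phi_kv_k\in C_c^\infty(\mathbb R^d).$$

We show that

$$\sum_j\|L_jg\|_1\le C+C\tau^{1/n}I(\lambda).\tag{10}$$

Suppose first that all balls $Q_k$ meeting $Q_i$, including $Q_i$ itself, are inner. Take any $x\in Q_i$ and put $w=v_{\widehat B_x}$. For these $k$ we have $0.7\rho(x)\le\rho(x_k)\le1.4\rho(x)$ and $|x-x_k|\le0.4\rho(x)$. So $B_k\prec\widehat B_x$ and $2Q_k\subset\frac14B_k\cap\frac14\widehat B_x$. By (5), (7), (8) and (9),

$$\int_{2Q_k}|v_k-w|\le C\tau r_i^{n+d}\beta(x),\qquad\int_{2Q_k}|L_j(v_k-w)|\le Cr_i^d\beta(x).$$

Lemma 3(a) with $\theta=\tau^{1/n}$ yields

$$r_k^{|\alpha|-n}\int_{Q_k}|\partial^\alpha(v_k-w)|\le C\tau^{1/n}r_i^d\beta(x)\qquad(|\alpha|<n).$$

On $Q_i$ we have $g=w+\sum_k\phi_k(v_k-w)$, and therefore

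$$L_jg=\sum_k\phi_kL_jv_k+\sum_k\big[L_j(\phi_k(v_k-w))-\phi_kL_j(v_k-w)\big].$$

The first sum is nonnegative. The second contains only derivatives of $v_k-w$ of order less than $n$. Since $x\in Q_i$ was arbitrary,

$$\int_{Q_i}(L_jg)^-\le C\tau^{1/n}\int_{Q_i}\beta .$$

Suppose next that $Q_i$ meets both an inner ball and a ball which is not inner. Then $r_i$ is comparable to $1$, and there are at most $C$ such indices $i$. For each inner $Q_k$ meeting $Q_i$, Step 2 bounds the integrals of $|v_k|$ and $|L_jv_k|$ over $2Q_k$ by $C$. Lemma 3(a) with $\theta=1$ gives $\int_{Q_i}|L_jg|\le C$.

On the remaining balls $g=0$. Since $\int L_jg=0$, we have $\|L_jg\|_1=2\|(L_jg)^-\|_1$. Summation over $i$ proves (10).

*Step 4. Absorption.* Call a heavy ball $B(y,r)$ *maximal* if no heavy ball $B'$ of radius greater than $2r$ satisfies $y\in2B'$. Starting from any heavy ball and passing repeatedly to such a $B'$, we reach a maximal ball $B$ in finitely many steps. The radii more than double at each step, so the initial ball lies in $5B$. Thus the balls $5B$, with $B$ maximal, cover $U_\lambda$.

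Let $B=B(y,r)$ be maximal. Then $2r\le\rho(y)\le4r$, so $r\le\rho\le5r$ on $B$. At most $C$ balls $Q_k$ meet $B$, and each satisfies $0.9r\le\rho(x_k)\le6r$. Each is therefore inner, with $B_k\prec\widehat B_y$ and $Q_k\subset\frac12B_k\cap\frac12\widehat B_y$.

By (2), $G(B)\subset G(\widehat B_y)\cap\frac12\widehat B_y$. Comparing $f$ and $g$ with $v_{\widehat B_y}$ by means of (6), (8) and (9), we get

$$\int_{G(B)}|f-g|\le C\tau\lambda r^{n+d}.$$

If $\tau$ is small, it follows that

$$\min_{p\in\mathcal P}\int_B|g-p|\ge r^{n+d}\big(\omega(B)-1-C\tau\lambda\big)\ge\tfrac14\lambda r^{n+d}.$$

Hence $Mg\ge\frac14 6^{-n-d}\lambda$ on $5B$, and so on all of $U_\lambda$. Lemma 3(b) and (10) give $\lambda|U_\lambda|\le C+C\tau^{1/n}I(\lambda)$.

Now fix $\tau$ so small that

$$\lambda|U_\lambda|\le C_0+\tfrac12I(\lambda)\qquad(\lambda\ge\lambda_0).$$

As $I'(\lambda)=|U_\lambda|$ almost everywhere, the function $\lambda^{-1/2}(2C_0+I(\lambda))$ is nonincreasing for $\lambda\ge\lambda_0$. Also $I(\lambda_0)\le\lambda_0|B(0,4)|$. Therefore $|U_\lambda|\le C\lambda^{-1/2}$, uniformly in $s$.

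Letting $s\to0$, we find that the union $U^*_\lambda$ of all admissible balls with $\omega(B)>\lambda$ has measure at most $C\lambda^{-1/2}$.

*Step 5. Taylor polynomials.* Let $F_\lambda$ be the set of Lebesgue points of $f1_E$ in $F\setminus U_\lambda^*$. Countably many of these sets cover almost all of $F$.

Let $x\in F_\lambda$ and $p_k=p_{B(x,2^{-k})}$. By (5),

$$|\partial^\alpha(p_{k+1}-p_k)(x)|\le C\lambda2^{-k(n-|\alpha|)}\qquad(|\alpha|<n).$$

So $p_k$ converges to some $p_x\in\mathcal P$, and

$$\int_{B(x,r)\setminus Z}|f-p_x|\le C\lambda r^{n+d}\qquad(0<r\le1).$$

In particular $p_x(x)=f(x)$. For $x,y\in F_\lambda$ with $0<r=|x-y|\le1/2$, apply (4) to $p_x-p_y$ on $B(y,r)\subset B(x,2r)$. This gives

$$|f(y)-p_x(y)|=|p_y(y)-p_x(y)|\le C\lambda|x-y|^n .$$

Thus condition (i) of Theorem LT holds on $F_\lambda$, and condition (ii) completes the proof. $\square$

**Proof of Theorem 1.** Let $f_1$ be a Borel function equal to $f$ almost everywhere. By Fubini's theorem, for almost every $x$ we have $f(x+hb)=f_1(x+hb)$ for all $b\in S$ and almost all $h$. Hence almost every point of $T$ lies in one of the Borel sets

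$$E_k=\{x:\ |x|<k,\ |f_1(x)|\le k,\ \Delta_jf_1(x,h)\ge-kh^n\text{ for all }j\text{ and a.e. }h\in(0,1/k)\}.$$

Let $x_0$ be a density point of $E_k$. For all small $r$, Proposition 1 applies to the function $y\mapsto f_1(x_0+ry)/k$ and the set $\{y\in B(0,4):x_0+ry\in E_k\}$. So the set of points of $E_k$ at which $f_1$ has no approximate Taylor polynomial has upper outer density at most $1/2$ at $x_0$. By the density theorem this set is null. Theorem LT now gives the required covering.

Let $f=\varphi\in C^n$ on a set $H$ of this covering. At each density point of $H$ lying in $H$, the Taylor polynomial $p$ of $\varphi$ is an approximate Taylor polynomial of $f$. Almost every $x\in H$ is also a linear density point of $H$ in each direction $b\in S\setminus\{0\}$. Then $x+hS\subset H$ along a sequence $h\to+0$, whence $\underline D_jf(x)\le L_j\varphi(x)=L_jp$. $\square$

## 5 Riemann type directional derivatives

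A *generalized Riemann difference* $A$ of order $n$ consists of finitely many distinct real nodes $b_i$ and nonzero real coefficients $a_i$ such that

$$\sum_ia_ib_i^k=0\quad(0\le k<n),\qquad\sum_ia_ib_i^n=n!.$$

Put $\Delta_Af(x,w)=\sum_ia_if(x+b_iw)$ and

$$f^A_-(x,u)=\liminf_{s\to+0,\;v\to u}\frac{\Delta_Af(x,sv)}{s^n},\qquad f^A_+(x,u)=\limsup_{s\to+0,\;v\to u}\frac{\Delta_Af(x,sv)}{s^n}.$$

For $d=1$ and $u=1$ these are the usual lower and upper limits of $h^{-n}\Delta_Af(x,h)$ as $h\to+0$.

Call $A$ *mixed* if its coefficients at the nonzero nodes take both signs. Every difference of order $n\ge3$ is mixed, because $\sum_i a_ib_i^2=0$. So is the forward second difference, whose derivatives we denote by $f''_\pm$.

**Theorem 2** *Let $A$ be a generalized Riemann difference of order $n$ and let $f:\mathbb R^d\to\mathbb R$ be measurable. At almost every $x$ such that $f^A_-(x,u)>-\infty$ for at least one $u$, the following hold:*

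*(a) $f$ has an approximate Taylor polynomial $p$ of order $n$, and $f^A_-(x,u)=\partial_u^np$ for every $u\in\mathbb R^d$;*

*(b) if $A$ is mixed, then $f$ is $n$ times Peano differentiable at $x$, and $f^A_+(x,u)=\partial_u^np$ for every $u$.*

**Proof.** Each point in question belongs to one of the countably many sets

$$E=\{x:\ \Delta_Af(x,sv)\ge-ks^n\text{ for all }0<s<1/k,\ v\in W\},$$

where $k\in\mathbb N$ and $W$ is a ball with rational centre and radius. We do not need $E$ to be measurable.

Choose a basis $u_1,\dots,u_d$ in $W$. The differences $\Delta_Af(x,hu_j)$ have symbols $(u_j\cdot\xi)^n$, so they form an elliptic system. By Theorem 1 it suffices to consider $E'=E\cap H$, where $H$ is bounded and measurable and $f=\varphi\in C^n(\mathbb R^d)$ on $H$. Put $g=f-\varphi$. Then $g=0$ on $H$, and for some $k'$

$$\Delta_Ag(x,sv)\ge-k's^n\qquad(x\in E',\ 0<s<1/k,\ v\in W).$$

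Almost every $x_0\in E'$ is a point of outer density one of $E'$, and hence a density point of $H$. Fix such a point, an index $i$ with $b_i\ne0$, and $t\in(0,1)$. For $y$ near $x_0$ put $r=|y-x_0|>0$ and $s=tr$.

As $v$ runs through $W$, each of the points

$$x=y-b_isv,\qquad y+(b_l-b_i)sv\quad(l\ne i)$$

runs through a ball. These balls have radii comparable to $r$, for fixed $t$, and lie within distance $O(r)$ of $x_0$. If $r$ is small, the set of $v$ with $x\in E'$ has outer measure greater than $|W|/2$. The set of $v$ for which all the other points lie in $H$ is measurable and has measure greater than $|W|/2$. So some $v$ satisfies both conditions, and for it

$$a_ig(y)=\Delta_Ag(x,sv)\ge-k't^nr^n .$$

Since $t$ is arbitrary,

$$\liminf_{y\to x_0}\frac{a_ig(y)}{|y-x_0|^n}\ge0\qquad\text{whenever }b_i\neq0.\tag{11}$$

As $g(x_0)=0$, this gives $g^A_-(x_0,u)\ge0$ for every $u$. Conversely, for small $s$ every fixed neighbourhood of $u$ contains a vector $v$ with all points $x_0+b_isv$ in $H$. Hence $g^A_-(x_0,u)=0$. This proves (a), with $p$ the Taylor polynomial of $\varphi$ at $x_0$.

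If $A$ is mixed, (11) gives $g(y)=o(|y-x_0|^n)$, which proves (b). $\square$

Applying the theorem to $f$ and $-f$ we obtain the Denjoy relations.

**Corollary 1** *Let $A$ be mixed and $f$ measurable. At almost every $x$ exactly one of the following holds:*

*(a) $f$ is $n$ times Peano differentiable at $x$;*

*(b) $f^A_-(x,u)=-\infty$ and $f^A_+(x,u)=+\infty$ for every $u$.*

*For arbitrary $A$, the set of points $x$ with $f^A_-(x,u)=+\infty$ for some $u$ is null.*

For $d=1$ this replaces the two-sided hypothesis of Marcinkiewicz, Zygmund and Ash by a one-sided bound, assumed only for $h>0$, whenever $A$ is mixed.

We now return to the minimization problem of [9]. Its sufficient conditions [9, Theorem 1] require that, for each $u\neq0$, the lower Hadamard derivative $f'_-(x,u)$ is either positive, or zero with $f''_-(x,u)>0$. Its necessary conditions [9, Theorem 3] require $f'_-(x,u)\ge0$, and $f''_+(x,u)\ge0$ whenever $f'_+(x,u)=0$.

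**Corollary 2** *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be measurable. At almost every $x\in\operatorname{int}\operatorname{dom}f$, either $f''_-(x,u)=-\infty$ for all $u$, or*

$$f(x+w)=f(x)+q\cdot w+\tfrac12\,Hw\cdot w+o(|w|^2)$$

*with a vector $q$ and a symmetric matrix $H$. In the second case, for every $\varphi\in C^2$, the sufficient conditions above hold for $f-\varphi$ at $x$ if and only if $q=\nabla\varphi(x)$ and $H-\nabla^2\varphi(x)$ is positive definite. The necessary conditions hold if and only if $q=\nabla\varphi(x)$ and this matrix is positive semidefinite.*

**Proof.** Replace the value $+\infty$ by $0$ and apply Theorem 2(b). In the second case the first order derivatives of $f-\varphi$ equal $(q-\nabla\varphi(x))\cdot u$, and the second order ones equal $(H-\nabla^2\varphi(x))u\cdot u$. $\square$

The exceptional set does not depend on $\varphi$. Outside it, and wherever $f''_-$ is not identically $-\infty$, the gap between the two sets of conditions is just the classical gap between definite and semidefinite forms.

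## 6 Necessary conditions and examples

**Theorem 3** *If the system $\Delta_1,\dots,\Delta_J$ of order $n$ is not elliptic, there is a continuous function $f$ such that*

$$|\Delta_jf(x,h)|\le Ch^n\qquad\text{for all } j,\ x,\ h>0,$$

*and $f$ has an approximate Taylor polynomial of order $n$ at no point. Thus the conclusion of Theorem 1 holds for all measurable functions if and only if the system is elliptic.*

**Proof.** Let $\xi$ be a unit vector with $\sigma_j(\xi)=0$ for all $j$. Put $\lambda_k=2^{k^2}$ and

$$f(x)=\sum_{k\ge1}\lambda_k^{-n}\cos(\lambda_k\,\xi\cdot x).$$

We have $\sum_ba_j(b)(b\cdot\xi)^l=0$ for $0\le l\le n$. Therefore

$$|\Delta_jf(x,h)|\le C\sum_k\lambda_k^{-n}\min\{1,(\lambda_kh)^{n+1}\}\le Ch^n .$$

Suppose that $p$ is an approximate Taylor polynomial of order $n$ at $x$. Then $\lambda_k^n(f-p)(x+y/\lambda_k)\to0$ in measure for $y\in B(0,1)$. In this expression the terms of index $l>k$ tend to zero uniformly. The terms of index $l<k$ differ from their Taylor polynomials of degree $n$ by at most $C\sum_{l<k}\lambda_l/\lambda_k$, which also tends to zero. Hence

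$$\cos(\xi\cdot y+\lambda_k\xi\cdot x)-q_k(y)\to0\quad\text{in measure,}$$

for some polynomials $q_k$ of degree at most $n$.

Pass to a subsequence along which $\lambda_k\xi\cdot x$ converges modulo $2\pi$ to some $t$. A finite dimensional space of functions is closed under convergence in measure. So $\cos(\xi\cdot y+t)$ is a polynomial on the unit ball, which is absurd. $\square$

**Example 1** *The discrete Laplacian*

$$\Delta f(x,h)=\sum_{i=1}^d\big(f(x+he_i)-2f(x)+f(x-he_i)\big)$$

*has symbol $|\xi|^2$. By Theorem 1, a measurable function has a second order approximate Taylor polynomial at almost every point where $\liminf_{h\to+0}h^{-2}\Delta f(x,h)>-\infty$.*

Here one scalar inequality, involving only points on the coordinate lines through $x$, produces the mixed derivatives as well. By Theorem 3, the corresponding statement for the discrete wave operator is false.

**Example 2** *Let $f$ be the indicator function of $\mathbb Q^d$. At every $x\notin\mathbb Q^d$ we have $f(x+w)-2f(x)+f(x-w)\ge0$ for all $w$. Yet $f$ is nowhere continuous.*

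So the word "approximate" cannot be removed from Theorem 1, and the assumption that $A$ is mixed cannot be removed from Theorem 2(b).

**Example 3** *A discontinuous additive function $f:\mathbb R\to\mathbb R$ has $f''_-=f''_+=0$ everywhere. It is unbounded on every measurable set of positive measure, so it has no approximate Taylor polynomial at any point.*

Thus measurability cannot be dropped from Theorems 1 and 2.

## REFERENCES

[1] G. Alberti, S. Bianchini, G. Crippa. On the $L^p$-differentiability of certain classes of functions. *Rev. Mat. Iberoam.* **30** (2014), 349–367.

[2] J. M. Ash. Generalizations of the Riemann derivative. *Trans. Amer. Math. Soc.* **126** (1967), 181–199.

[3] J. Boman, H. S. Shapiro. Comparison theorems for a generalized modulus of continuity. *Ark. Mat.* **9** (1971), 91–116.

[4] F. Bouchut, G. Crippa. Lagrangian flows for vector fields with gradient given by a singular integral. *J. Hyperbolic Differ. Equ.* **10** (2013), 235–282.

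[5] A. P. Calderón, A. Zygmund. Local properties of solutions of elliptic partial differential equations. *Studia Math.* **20** (1961), 171–225.

[6] H. Fejzić. The Marcinkiewicz–Zygmund property for Riemann differences with geometric nodes. arXiv:2507.11463 (2025).

[7] H. Fejzić, C. Freiling. The MZ-property for three-term differences. arXiv:2611.01406 (2026).

[8] H. Fejzić, C. E. Weil. Repairing the proof of a classical differentiation result. *Real Anal. Exchange* **19** (1993/94), 639–643.

[9] I. Ginchev, A. Guerraggio. Second order optimality conditions in nonsmooth unconstrained optimization. *Pliska Stud. Math. Bulgar.* **12** (1998), 39–50.

[10] L. Hörmander. The Analysis of Linear Partial Differential Operators I. Springer, Berlin, 1983.

[11] M. Laczkovich. Infinite Peano derivatives. *Real Anal. Exchange* **26** (2000/01), 811–826.

[12] J. L. Lewis. On very weak solutions of certain elliptic systems. *Comm. Partial Differential Equations* **18** (1993), 1515–1537.

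[13] F.-C. Liu, W.-S. Tai. Approximate Taylor polynomials and differentiation of functions. *Topol. Methods Nonlinear Anal.* **3** (1994), 189–196.

[14] J. Marcinkiewicz, A. Zygmund. On the differentiability of functions and summability of trigonometrical series. *Fund. Math.* **26** (1936), 1–43.

[15] U. Menne. Pointwise differentiability of higher order for distributions. *Anal. PDE* **14** (2021), 323–354.

[16] S. Saks. Theory of the Integral. 2nd ed., Warsaw–Lwów, 1937.

[17] E. M. Stein. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton, 1970.

[18] B. S. Thomson. Symmetric Properties of Real Functions. Marcel Dekker, New York, 1994.

[19] L. Zajíček. Properties of Hadamard directional derivatives: Denjoy–Young–Saks theorem for functions on Banach spaces. arXiv:1308.2415 (2013).
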